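\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\gha}{\textsc{ME-GHA}}
\newcommand{\envy}{\mathsf{envy}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{A Complexity Dichotomy for Minimum Envy Graphical\\
House Allocation on Hereditary Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Minimum Envy Graphical House Allocation} (\gha), $n$ houses are given to $n$ agents who form the vertices of a social graph, and the total envy along the edges is to be minimized. Inamdar, Jain and Pandey (2026) began the study of this problem under non-identical valuations. They asked whether it is solvable in polynomial time on disjoint edges, or on paths, when valuations are binary or bi-valued.

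We determine the complexity of \gha{} on every hereditary class of social graphs. Suppose that each agent uses at most $d$ distinct values, for a fixed $d\ge2$. The problem is solvable in polynomial time if every graph in the class either has a clique modulator of bounded size, or is the disjoint union of a graph of bounded vertex cover number and a graph with components of bounded size. On every other hereditary class it is NP-hard, even for binary valuations. In particular, disjoint edges are tractable and paths are not. For unrestricted valuations we prove a second dichotomy, in which every graph must have a bounded vertex cover or a bounded clique modulator. We also show that \gha{} is fixed-parameter tractable in $d$ plus the largest component size, and that it is W[1]-hard in the size of a clique modulator, even for binary valuations.
\end{abstract}

\section{Introduction}

House allocation is the part of fair division in which every agent receives exactly one indivisible item. Some envy is usually unavoidable, and its amount depends on who compares themselves with whom. Beynier et al.~\cite{Beynier} placed the agents on a \emph{social graph}, allowed envy only between neighbors, and asked when envy can be avoided altogether. Hosseini et al.~\cite{HPSVV} proposed minimizing the total envy instead. The resulting problem, \gha, was first studied for agents with identical valuations~\cite{HPSVV,HMSVV}.

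Inamdar, Jain and Pandey~\cite{IJP} took up the case of non-identical valuations. For instances with few house types, they gave algorithms on graphs with small treewidth, a small vertex cover or a small clique modulator. For binary valuations on disjoint edges, they showed how to find an allocation of envy at most one. Their main open question is whether the optimum can be computed on disjoint edges, or on paths, for binary or bi-valued valuations. They also left open the complexity on complete bipartite graphs, and fixed-parameter tractability in the size of a clique modulator. Behind these questions lies a general one: \emph{which social graphs make it possible to minimize envy efficiently when agents disagree about the houses?}

\subsection{Our results and contributions}

We answer this question for every \emph{hereditary} class $\mathcal G$, that is, every class of graphs closed under deleting vertices. Call an instance \emph{$d$-valued} if each agent uses at most $d$ distinct values. Call a graph \emph{$c$-fragmented} if it is the disjoint union of a graph with a vertex cover of size at most $c$ and a graph whose components have at most $c$ vertices each. Our main result (Theorem~\ref{thm:main}) has two parts.
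\begin{itemize}
\item For every fixed $d\ge2$, $d$-valued \gha{} on $\mathcal G$ is solvable in polynomial time if, for some $c$, every graph in $\mathcal G$ is $c$-fragmented or has a clique modulator of size at most $c$. Otherwise it is NP-hard, even for binary valuations.
\item With unrestricted valuations, \gha{} on $\mathcal G$ is solvable in polynomial time if, for some $c$, every graph in $\mathcal G$ has a vertex cover or a clique modulator of size at most $c$. Otherwise it is NP-hard.
\end{itemize}
Thus, unless $\mathsf P=\mathsf{NP}$, the two modulators studied in~\cite{IJP} account for all tractable hereditary classes under unrestricted valuations. Bounding the number of values adds exactly one source of tractability, namely small components. Note that bounding $d$ is much weaker than bounding the number $\ell$ of house types. An instance with $\ell$ types is $\ell$-valued, while a binary instance can have $n$ types.

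The algorithm for fragmented graphs (Theorem~\ref{thm:frag}) rests on a proximity lemma. We bundle small components into teams, and greedily give each team houses among which all its members are indifferent. We prove that, however the greedy choices are made, some optimal allocation keeps all but a bounded number of them.

When all components have at most $c$ vertices, we go further and obtain an algorithm that is fixed-parameter tractable in $c+d$ (Theorem~\ref{thm:fpt}). Neither parameter can be dropped, since the problem is NP-hard for $c=2$~\cite{Beynier} and for $d=2$ (Theorem~\ref{thm:path}).

For the other side of the dichotomy, we prove that binary \gha{} is NP-hard on nine families of graphs, and that every hereditary class not covered by the algorithms contains one of them. The families include paths and complete bipartite graphs. One of the reductions also shows W[1]-hardness in the size of a clique modulator. This settles the questions from~\cite{IJP} mentioned above. Table~\ref{tab:summary} lists the individual results.

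\subsection{Related work}

Beynier et al.~\cite{Beynier} showed that, for strict rankings, the existence of an envy-free allocation is NP-hard on disjoint edges and W[1]-hard in the vertex cover number. We use the first result for the dichotomy under unrestricted valuations. Hosseini et al.~\cite{HPSVV} proved hardness on disjoint unions of paths and of stars, for identical valuations with unboundedly many values. Our reduction for paths shares with theirs the idea of forcing a connected group of agents to take houses of the same kind.

Dhar et al.~\cite{Dhar} minimize the number of envious agents under binary valuations, with spare houses allowed, and prove hardness on complete bipartite graphs and split graphs. Madathil, Misra and Sethia~\cite{MMS} study a complete social graph with spare houses. They list the complexity of minimizing total envy under binary valuations as open. Theorem~\ref{thm:clique} shows that this problem is NP-hard.

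Several of our methods have precedents. El Maalouly and Steiner~\cite{ES} solve exact matching in graphs of bounded independence number by computing a near-solution and using Ramsey's theorem to show that a true solution can be recovered from it by bounded guessing. Section~\ref{sec:frag} follows this plan with a different exchange argument. Section~\ref{sec:fpt} uses the absorbing method~\cite{RRS}, color coding~\cite{AYZ}, and the idea of reducing a packing problem to divisibility conditions on a bounded partition~\cite{KKM,HT}. The results of~\cite{KKM,HT} need minimum degree conditions that our instances lack. Lemma~\ref{lem:structure} belongs to the line of Ramsey-type characterizations of graph parameters~\cite{Lozin}. Its step bounding the number of vertices of large degree is known (see~\cite{Sun}), and we include a proof.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
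\hline
\textbf{Social graph} & \textbf{Complexity} & \textbf{Reference}\\ \hline
\multicolumn{3}{|c|}{\textbf{Algorithms for $d$-valued instances}}\\ \hline
$c$-fragmented & polynomial for fixed $c,d$ & Theorem~\ref{thm:frag}\\
Components of size at most $c$ & FPT in $c+d$ & Theorem~\ref{thm:fpt}\\ \hline
\multicolumn{3}{|c|}{\textbf{Hardness for binary instances}}\\ \hline
Paths, star forests & NP-hard, even for envy $0$ & Theorem~\ref{thm:path}\\
Spiders, friendship graphs & NP-hard, even for envy $0$ & Theorem~\ref{thm:spider}\\
Cocktail party graphs & NP-hard & Theorem~\ref{thm:party}\\
Complete bipartite, complete split & NP-hard, even for envy $0$ & Theorem~\ref{thm:bip}\\
Clique plus isolated vertices, two cliques & NP-hard & Theorem~\ref{thm:clique}\\
Vertex cover or clique modulator of size $k$ & W[1]-hard in $k$ & Corollary~\ref{cor:w1}\\ \hline
\end{tabular}
\caption{Summary of algorithms and hardness results.}
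\label{tab:summary}
\end{table}

\section{Preliminaries}

\begin{mdframed}
\textbf{Minimum Envy Graphical House Allocation} (\gha)\\[0.3em]
\textbf{Input:} A graph $G=(V,E)$ on $n$ agents, a set $H$ of $n$ houses, and a valuation $\alpha_v\colon H\to\mathbb Q_{\ge0}$ for each $v\in V$.\\[0.3em]
\textbf{Output:} An \emph{allocation}, that is, a bijection $\pi\colon V\to H$, minimizing
\[
\envy(\pi)=\sum_{v\in V}\ \sum_{u\in N(v)}\max\{\alpha_v(\pi(u))-\alpha_v(\pi(v)),\,0\}.
\]
\end{mdframed}

An allocation of envy $0$ is \emph{envy-free}. Hardness of \gha{} refers to deciding whether the minimum envy is at most a given threshold. We write $|I|$ for the size of an instance, and refer to~\cite{Cygan} for parameterized complexity and the Exponential Time Hypothesis (ETH).

\begin{definition}[$d$-Valued and Binary Instances]
An instance is \emph{$d$-valued} if $|\alpha_v(H)|\le d$ for every agent $v$. Different agents may use different values. It is \emph{binary} if all values lie in $\{0,1\}$.
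\end{definition}

\begin{definition}[Modulators and Fragmented Graphs]
A set $X\subseteq V$ is a \emph{vertex cover} if $G-X$ is edgeless, and a \emph{clique modulator} if $G-X$ is complete. For $c\ge1$, the graph $G$ is \emph{$c$-fragmented} if it is a disjoint union $G_1+G_2$, where $G_1$ has a vertex cover of size at most $c$ and every component of $G_2$ has at most $c$ vertices. Either part may be empty.
\end{definition}

\begin{definition}[The Nine Families]\label{def:nine}
Write $tF$ for $t$ disjoint copies of a graph $F$. For $t\ge1$, the nine \emph{obstructions of order $t$} are:
\begin{enumerate}
\item the path $P_t$;
\item the star forest $tK_{1,t}$;
\item the \emph{spider}: $tK_2$ with a center adjacent to one end of each edge;
\item the \emph{friendship graph}: $tK_2$ with a center adjacent to all other vertices;
\item the complete bipartite graph $K_{t,t}$;
\item the \emph{complete split graph}: $K_{t,t}$ with one side turned into a clique;
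\item the graph $K_t+tK_1$;
\item the graph $2K_t$;
\item the \emph{cocktail party graph}: the complement of $tK_2$.
\end{enumerate}
Letting $t$ vary gives nine \emph{families}. In each family, every member is an induced subgraph of the next.
\end{definition}

We use two forms of Ramsey's theorem~\cite{GRS}. First, for all $a$ and $b$, every coloring of the pairs of a sufficiently large set with $a$ colors has a \emph{homogeneous} subset of size $b$, all of whose pairs have the same color. Second, for every $t$ there is a $b$ such that any two disjoint $b$-sets of vertices in a graph contain $t$-subsets with either all edges or no edges between them. The bounds are computable. We also need two known results on \gha.

\begin{proposition}[\cite{Beynier}]\label{prop:matching}
With unrestricted valuations, it is NP-hard to decide whether an envy-free allocation exists on graphs of maximum degree one.
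\end{proposition}

This is stated in~\cite{Beynier} for strict rankings, which can be encoded by the values $1,\dots,n$.

\begin{proposition}[\cite{IJP}]\label{prop:mod}
For fixed $c$, \gha{} is solvable in polynomial time on graphs that have a vertex cover or a clique modulator of size at most $c$.
\end{proposition}

Indeed, one guesses the set $X$ and its houses. The remaining envy is then a sum of terms that each depend on one agent and its own house, so a minimum-weight perfect matching completes the allocation.

\section{Polynomial-Time Algorithm for $d$-Valued Instances when the Social Graph is Fragmented}\label{sec:frag}

\begin{theorem}\label{thm:frag}
For fixed $c$ and $d$, \gha{} is solvable in polynomial time on $d$-valued instances whose social graph is $c$-fragmented.
\end{theorem}

\paragraph{Residual instances.}
Let $G=G_1+G_2$ be as in the definition, let $X$ be a vertex cover of $G_1$ of size at most $c$, and put $Y=V(G_1)\setminus X$. Fix the houses of the agents in $X$, and remove these agents and houses. Up to an additive constant, the envy of an allocation $\pi$ of the other houses is
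\begin{equation}\label{eq:cost}
\sum_{y\in Y}w_y(\pi(y))+\bigl(\text{envy of $\pi$ inside }G_2\bigr),
\end{equation}
where $w_y(h)$ is the envy, in both directions, on the edges between $y$ and $X$ when $y$ holds $h$. We call the problem of minimizing~\eqref{eq:cost} a \emph{residual instance}.

\paragraph{Teams and tiles.}
Put $L=c!$ and $D=d^L$. For each $j\le c$, bundle the $j$-vertex components of $G_2$, $L/j$ at a time, for as long as possible. Each bundle has exactly $L$ agents and is called a \emph{team}. The agents of $G_2$ in no team form a set $V_0$ with $|V_0|<cL$. No edge leaves a team or $V_0$.

Two houses lie in the same \emph{cell} of a team $T$ if each member of $T$ values them equally. A team has at most $D$ cells, which we number arbitrarily. A \emph{tile} is a pair $(T,S)$, where $T$ is a team and $S$ is a set of $L$ houses from one cell of $T$. An allocation $\pi$ \emph{uses} this tile if $\pi(T)=S$. In that case there is no envy inside $T$. A \emph{packing} is a set of tiles with distinct teams and disjoint sets of houses. By the pigeonhole principle,
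\begin{equation}\label{eq:greedy}
\text{any team can form a tile within any set of at least $DL$ houses.}
\end{equation}

\paragraph{Algorithmic idea.}
By~\eqref{eq:greedy}, a greedy packing covers all but a few teams. We show that only a bounded number of its tiles ever need to be revised. Forcing a missing tile into an optimal allocation displaces a few teams and releases equally many places' worth of houses. If many tiles are missing, we can choose some whose displaced teams can all be given tiles on the released houses.

To make this precise, define a \emph{row} to be a set of $p$ teams together with a set of $pL$ houses, where $0\le p\le L$.

\begin{lemma}[Exchange]\label{lem:exchange}
There is a computable $N=N(c,d)$ such that any $N$ rows that share no teams and no houses have a nonempty subfamily whose teams and houses can be partitioned into tiles.
\end{lemma}

\begin{proof}
If some row has $p=0$, that row alone is such a subfamily. Otherwise at least $N/L$ rows have the same $p\ge1$. Order these rows, and number the teams and the houses within each row. Color each pair of rows $i<j$ by the following data: for all $a\le p$ and $b\le pL$, the number of the cell of team $a$ of row $i$ that contains house $b$ of row $j$, and the same with $i$ and $j$ interchanged. There are at most $D^{2L^3}$ colors. For large $N$, we obtain $2L$ homogeneous rows.

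Split them into the first $L$ rows and the last $L$ rows. In either half, the $L$ houses with the same number $b$ form a \emph{column}. By homogeneity, every team of one half has each column of the other half inside a single cell. Each half has $pL$ teams and $pL$ columns. Matching the teams of each half with the columns of the other gives the required tiles.
\end{proof}

\begin{lemma}[Proximity]\label{lem:prox}
Put $R=cL+(L+1)^2N$. In a residual instance, let $\mu$ be an injection from $Y$ to the houses that minimizes $\sum_y w_y(\mu(y))$, and let $\tau$ be any packing that avoids the houses in $\mu(Y)$. Then some optimal allocation uses all but at most $R$ tiles of $\tau$.
\end{lemma}

\begin{proof}
Let $\pi$ be an optimal allocation that uses as many tiles of $\tau$ as possible. Call the other tiles of $\tau$ \emph{missing}, and suppose that there are more than $R$ of them.

\step{Step 1: Chains.}
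For a house $h$ of a missing tile, define a sequence $h=h_0,h_1,\dots$ as follows. If $h_i=\pi(y)$ for some $y\in Y$, put $h_{i+1}=\mu(y)$, and otherwise stop. The partial map $\pi(y)\mapsto\mu(y)$ is injective, and $h$ is not in its image $\mu(Y)$. Hence these \emph{chains} are finite, have no repetitions, and are disjoint for different $h$. Let $\varphi(h)$ be the last house of the chain, and let $Y_h\subseteq Y$ be the set of holders of its other houses under $\pi$. Then $\varphi$ is injective, and $\varphi(h)$ is held by an agent of $G_2$.

Since $h\notin\mu(Y)$, replacing $\mu$ by $\pi$ on $Y_h$ gives another injection from $Y$ to the houses. By the choice of $\mu$,
\begin{equation}\label{eq:chain}
\sum_{y\in Y_h}w_y(\mu(y))\le\sum_{y\in Y_h}w_y(\pi(y)).
\end{equation}

\step{Step 2: Rows.}
Disregard the missing tiles $(T,S)$ for which $\varphi(S)$ meets $\pi(V_0)$. There are fewer than $cL$ of these. For each other missing tile $(T,S)$, let $\mathcal W_T$ consist of $T$ and all teams that hold a house of $\varphi(S)$.

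No team of $\mathcal W_T$ belongs to a tile of $\tau$ used by $\pi$. This is clear for $T$. For the other teams it follows because $\varphi(S)\subseteq S\cup\mu(Y)$ is disjoint from all such tiles.

Each $\mathcal W_T$ contains at most $L+1$ teams. Since $\varphi$ is injective, each team lies in at most $L+1$ of the sets $\mathcal W_T$. We can therefore greedily select $N$ missing tiles whose sets $\mathcal W_T$ are pairwise disjoint. To each selected tile $(T,S)$ associate the row whose teams are $\mathcal W_T\setminus\{T\}$, and whose houses are those held by $\mathcal W_T$ other than $\varphi(S)$. It has $|\mathcal W_T|-1\le L$ teams and $(|\mathcal W_T|-1)L$ houses, and different rows are disjoint. Lemma~\ref{lem:exchange} gives a nonempty set $\tau'$ of selected tiles whose rows can together be partitioned into tiles.

\step{Step 3: Reallocation.}
For every $(T,S)\in\tau'$, give $S$ to $T$, and for each $h\in S$ give every $y\in Y_h$ the house $\mu(y)$. This hands out exactly the houses on the corresponding chains. The other houses previously held by the affected agents are exactly the houses of the rows of $\tau'$. Give these to the teams of those rows, following the partition into tiles.

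The result is an allocation. Every affected team now has no envy, and by~\eqref{eq:chain} the cost of $Y$ has not increased. So the new allocation is optimal. It uses $\tau'$ as well as all tiles of $\tau$ used by $\pi$, contradicting the choice of $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frag}]
By exhaustive search, find a set $X$ of at most $c$ vertices such that all components of $G-X$ have at most $c$ vertices, and those with a neighbor in $X$ are single vertices. Let $Y$ consist of these single vertices. This yields a decomposition $G_1+G_2$ with $V(G_1)=X\cup Y$.

For each assignment of houses to $X$, solve the residual instance as follows. Compute $\mu$ by minimum-weight matching. Build a packing $\tau$ avoiding $\mu(Y)$ greedily. While at least $D$ teams remain, at least $DL$ houses are available, so by~\eqref{eq:greedy} we can continue until fewer than $D$ teams remain.

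Now try every way of dropping at most $R$ tiles from $\tau$. At most $(R+D+c)L$ agents of $G_2$ lie outside the retained tiles. Try every assignment to these agents of houses outside the retained tiles, and assign the remaining houses to $Y$ by minimum-weight perfect matching. By Lemma~\ref{lem:prox}, the best allocation found is optimal. For fixed $c$ and $d$, the number of trials is polynomial.
\end{proof}

\begin{corollary}
For every fixed $d$, $d$-valued \gha{} is solvable in polynomial time on graphs of maximum degree one. This includes binary and bi-valued instances.
\end{corollary}

\section{Using Component Size and Number of Values as Parameters}\label{sec:fpt}

The exponent in Theorem~\ref{thm:frag} depends on $c$ and $d$. We now remove this dependence when all components are small.

\begin{theorem}\label{thm:fpt}
On $d$-valued instances in which every component of the social graph has at most $c$ vertices, \gha{} can be solved in time $f(c,d)\cdot|I|^{O(1)}$ for a computable function $f$.
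\end{theorem}

\paragraph{Algorithmic idea.}
We partition almost all houses into a bounded number of blocks. We then consider partial allocations of bounded size that, in particular, leave a multiple of $L$ houses in each block. We show that each of them can be completed without further envy, and that one of them has optimal envy. Color coding finds the best one.

We keep the notation of Section~\ref{sec:frag}, with $X=Y=\emptyset$. Let $m$ be the number of teams, so that $n=mL+|V_0|$. Put
\[
s=L(R+DL),\qquad \rho=2D\binom{Ds}{s},\qquad \varepsilon=\rho^{-2},\qquad p=R+Ds+\rho DL .
\]
These numbers depend only on $c$ and $d$. Throughout this section, $n$ exceeds a sufficiently large computable function of $c$ and $d$. Smaller instances are solved by brute force.

\begin{lemma}\label{lem:blocks}
In time $f(c,d)\cdot|I|^{O(1)}$, we can partition $H$ into a set $Z$ with $|Z|<Ds$ and fewer than $\rho$ \emph{blocks} $B_i$, and find a \emph{core} $K_i\subseteq B_i$ of size $s$ in each block, with the following property. For every $h\in B_i$, at least $\varepsilon m$ teams have $K_i\cup\{h\}$ inside one cell.
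\end{lemma}

\begin{proof}
While at least $Ds$ houses lie in no block, pick $Ds$ of them. Every team has $s$ of these in one cell. So some $s$-subset $K_i$ lies inside a cell for at least $m/\binom{Ds}{s}=2Dm/\rho\ge\varepsilon m$ teams. Let $B_i$ consist of all houses $h$ in no earlier block such that $K_i\cup\{h\}$ lies inside a cell for at least $\varepsilon m$ teams. Then $K_i\subseteq B_i$. The houses left at the end form $Z$.

Suppose that the process creates cores $K_1,\dots,K_\rho$. For a team $T$, let $a_T$ count those of them that lie inside a cell of $T$, and let $e_T$ count the pairs of them that lie inside the same cell of $T$. Since $j\le1+\binom j2$ for all $j\ge0$, we have $a_T\le D+e_T$. For $i<j$, the houses of $K_j$ were not put into $B_i$, so fewer than $\varepsilon m$ teams have $K_i\cup K_j$ inside a cell. Therefore
\[
2Dm\le\sum_T a_T\le Dm+\binom\rho2\varepsilon m<(D+1)m,
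\]
a contradiction.
\end{proof}

We say that a team \emph{serves} a house $h\in B_i$ if it has $K_i\cup\{h\}$ inside one cell.

\begin{definition}[Seed]
A \emph{seed} is an assignment of distinct houses to all agents of $V_0$ and of at most $p$ teams, such that
\begin{enumerate}
\item[(i)] every house of $Z$ is assigned;
\item[(ii)] at most $RL$ houses of each core are assigned;
\item[(iii)] the number of unassigned houses in each block is divisible by $L$.
\end{enumerate}
Its envy is the total envy inside $V_0$ and these teams.
\end{definition}

\begin{lemma}\label{lem:seed}
Some seed has the same envy as an optimal allocation.
\end{lemma}

\begin{proof}
We build a packing $\tau$ in which the houses of each tile lie in one block. First cover every core exactly by $s/L$ tiles. Distinct teams are available for this, because each core lies inside a cell of at least $\varepsilon m\ge\rho s$ teams. Then add tiles within blocks for as long as possible. If any team is left over, then by~\eqref{eq:greedy} every block has fewer than $DL$ uncovered houses. Counting uncovered houses, we see that at most $Ds+\rho DL$ teams are left over.

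By Lemma~\ref{lem:prox}, an optimal allocation uses all but at most $R$ tiles of $\tau$. Delete from this allocation the tiles of $\tau$ that it uses. This does not change the envy, and leaves $V_0$ and at most $p$ teams. The unassigned houses are exactly those of the deleted tiles, which gives (i) and (iii). An assigned house of a core lies in one of the at most $R$ unused tiles, which gives (ii).
\end{proof}

\begin{lemma}\label{lem:complete}
Every seed can be extended, in time $f(c,d)\cdot|I|^{O(1)}$, to an allocation with the same envy.
\end{lemma}

\begin{proof}
Call the teams and houses outside the seed \emph{free}. The number of free houses is $L$ times the number of free teams, and every free house lies in a block. We partition the free teams and houses into tiles.

\step{Step 1: Reserve teams.}
Put $u=\rho(DL+s)$. We find a set $F$ of at most $u(1+\frac2\varepsilon\ln n)$ free teams such that every free house is served by at least $u$ teams of $F$. We proceed in $u$ rounds, each of which adds new teams that together serve all free houses.

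As long as $p+|F|\le\varepsilon m/2$, every free house is served by at least $\varepsilon m/2$ free teams outside $F$. By averaging, one such team serves at least an $\varepsilon/2$ fraction of the houses not yet served in this round, and we add it to $F$. So a round ends after at most $1+\frac2\varepsilon\ln n$ additions. Since $n$ is large, $p+|F|\le\varepsilon m/2$ holds throughout.

Choose also a set $F'$ of $D$ free teams outside $F$. Call the free teams outside $F\cup F'$ \emph{ordinary}.

\step{Step 2: Reserve houses.}
At least $n-(p+c)L-\rho s$ free houses lie outside the cores. Classify them by their block and by their cell for each team of $F'$. There are at most $\rho D^D$ possibilities. Since $n$ is large and $|F|$ is logarithmic in $n$, we can choose a set $Q$ of exactly $L(|F|+D)$ of these houses, lying in one block and inside one cell of each team of $F'$. The number of free houses outside $Q$ is exactly $L$ times the number of ordinary teams.

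\step{Step 3: Cover the houses outside $Q$.}
For each block $B_i$, do the following.
\begin{enumerate}
\item[(a)] Using~\eqref{eq:greedy}, form tiles from ordinary teams and free houses of $B_i\setminus(K_i\cup Q)$, until fewer than $DL$ of these houses remain. By the count in Step~2, the ordinary teams do not run out.
\item[(b)] For each remaining house $h$ of this kind, take an unused team of $F$ that serves $h$. Give it $h$ and $L-1$ uncovered free houses of $K_i$. There are enough of these, since by (ii) the core has at least $s-RL=DL^2$ free houses.
\item[(c)] By (iii), and since $L$ divides $|Q\cap B_i|$, the number of free houses still uncovered in $K_i$ is divisible by $L$. Split them into $L$-sets, and give each set to an unused team of $F$ that serves one of its houses.
\end{enumerate}
Over all blocks, (b) and (c) need fewer than $u$ teams of $F$. So a suitable unused team always exists.

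\step{Step 4: Cover $Q$.}
Exactly $|Q|/L$ teams remain, including all of $F'$. Process the teams outside $F'$ first. Since the $D$ teams of $F'$ are still waiting, at least $DL$ houses of $Q$ are available each time, and~\eqref{eq:greedy} provides a tile. Finally, distribute the last $DL$ houses arbitrarily among the teams of $F'$. These are tiles by the choice of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
By Lemmas~\ref{lem:seed} and~\ref{lem:complete}, it suffices to find a seed of minimum envy. Give each house a \emph{label}: one label for each house of $Z$, one for each $K_i$, and one for each $B_i\setminus K_i$. Conditions (i)--(iii) depend only on the multiset of labels of the assigned houses.

A seed involves at most $\kappa=p+(p+c)L$ teams and houses. Construct a family of colorings of the teams and houses with $\kappa$ colors, such that any set of at most $\kappa$ of these objects receives distinct colors in some coloring. This takes time $2^{O(\kappa)}n^{O(1)}$~\cite{NSS}.

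Order the members of each team. A \emph{template} consists of at most $p$ slots, each with a color and $L$ positions. It also specifies a color and a label for each position and for each agent of $V_0$. We require that all its colors are distinct and that its labels satisfy (i)--(iii). The number of templates is bounded in terms of $c$ and $d$.

Fix a coloring and a template. A \emph{realization} chooses a team of the right color for each slot, and a house of the right color and label for each position and each agent of $V_0$. Since the colors are distinct, these choices never conflict, and every realization is a seed. Conversely, every seed is a realization for some coloring and template.

We may thus optimize each slot separately. The envy inside a team depends only on the cells containing the houses of its members. For each team of the right color, try the at most $D^L$ ways to prescribe a cell for each position, and check whether houses with the prescribed colors, labels and cells exist. Treat $V_0$ in the same way, using the at most $d^{cL}$ cells defined by its members. The total time is $f(c,d)\cdot|I|^{O(1)}$.
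\end{proof}

\section{Hardness of \gha{} in the Binary Case}\label{sec:hard}

In a binary instance, an agent \emph{likes} the houses it values at $1$, and is \emph{happy} if it holds one. A happy agent has no envy. The envy of an unhappy agent is the number of its neighbors that hold a house it likes. A \emph{dummy} house is liked by nobody. We reduce from \textsc{Set Cover}, \textsc{3-Dimensional Matching} and \textsc{Independent Set}, which are NP-hard~\cite{Karp}. All constructions take polynomial time.

\subsection{\gha{} on Paths and Star Forests}

\begin{theorem}\label{thm:path}
For binary instances, it is NP-hard to decide whether an envy-free allocation exists, both on paths and on disjoint unions of stars.
\end{theorem}

\begin{proof}
We are given sets $S_1,\dots,S_m\subseteq U$ and an integer $1\le q\le m$, and must decide whether $q$ of the sets cover $U$.

\step{Construction.}
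Put $M=2m+1$ and $w=M|U|+2m+3$. The social graph is $P_{mw}$ or $mK_{1,w-1}$. For the path, let $V_1,\dots,V_m$ be consecutive segments of $w$ vertices, and let $C_i$ be $V_i$ without its two ends. For the star forest, let $V_i=C_i$ be the $i$th star. In both cases $C_i$ is connected and has no neighbor outside $V_i$.

There are $M$ houses for each element of $U$, a further $qw-M|U|$ \emph{common} houses, and $(m-q)w$ dummies. The agents of $C_i$ like the common houses and the houses of the elements of $S_i$. The other agents, at most $2m$ in number, like nothing.

\step{Forward direction.}
Let $J$ index a cover with $|J|=q$. Give the houses of each element to some $V_i$ with $i\in J$ whose set contains that element. Fill these $q$ groups with common houses, and all other groups with dummies. Each agent of $C_i$ values all houses in $V_i$ equally, so there is no envy.

\step{Backward direction.}
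Consider an envy-free allocation. The agents of $C_i$ have the same valuation and $C_i$ is connected, so they are all happy or all unhappy. Let $J$ index the happy groups. There are $qw$ non-dummy houses, so $|J|(w-2)\le qw$. As $w>2q+2$, this gives $|J|\le q$. No common house lies in an unhappy group $C_i$, so $qw-M|U|\le|J|w+2m$. This gives $|J|\ge q$.

If some element were not covered by the sets indexed by $J$, then the at least $q(w-2)$ happy agents would like at most $qw-M$ houses in total. This is impossible because $M>2q$.
\end{proof}

\subsection{\gha{} on Spiders, Friendship Graphs and Cocktail Party Graphs}

In \textsc{3-Dimensional Matching}, we are given disjoint $q$-sets $X,Y,Z$ and a list of triples from $X\times Y\times Z$, and seek $q$ disjoint triples. We may assume that every $z\in Z$ occurs in some triple. By repeating triples, we may then assume that each $z$ occurs in exactly $r\ge2$ of them.

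Both reductions below have two agents $a_e,b_e$ for each of the $qr$ triples $e$. Both use the following $2qr$ \emph{basic houses}: the elements of $X\cup Y$, a \emph{pool} $P_z$ of $r-1$ houses for each $z\in Z$, and $q(r-1)$ dummies. For a triple $e=(x,y,z)$, call its pair of agents \emph{selected} if $a_e$ holds $x$ and $b_e$ holds $y$. A solution of the matching instance gives a \emph{standard assignment} of the basic houses. In it, the pairs of the solution are selected, and for every other triple $e=(x,y,z)$, the agent $a_e$ holds a house of $P_z$ and $b_e$ holds a dummy.

\begin{theorem}\label{thm:spider}
For binary instances, it is NP-hard to decide whether an envy-free allocation exists, both on spiders and on friendship graphs.
\end{theorem}

\begin{proof}
\textbf{Construction.}
Take the $qr$ edges $a_eb_e$, another $qr$ disjoint \emph{filler} edges, and a center $o$. Join $o$ to every $a_e$ and to one end of each filler edge. For the friendship graph, join $o$ to the remaining vertices as well. Add to the basic houses a set $F$ of $2qr+1$ houses. The center and the filler agents like exactly $F$. For $e=(x,y,z)$, the agent $a_e$ likes $\{x,y\}\cup P_z\cup F$, and $b_e$ likes $\{x,y\}$.

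\step{Forward direction.}
Use the standard assignment, and give $F$ to the center and the filler agents. The only unhappy agents are the $b_e$ that hold dummies. Their neighbors hold houses from pools or from $F$, so there is no envy.

\step{Backward direction.}
Consider an envy-free allocation. At most $2qr$ other agents are non-adjacent to $o$, so $o$ or one of its neighbors holds a house of $F$. Hence $o$ is happy. It follows that its filler neighbors are happy, and then that all filler agents are happy. This uses up $F$.

Each $a_e$ likes the house of $o$, so it is happy too. For each $z$, the pool $P_z$ is too small for all $r$ triples containing $z$. So for one such triple $e=(x,y,z)$, the agent $a_e$ holds $x$ or $y$. Then $b_e$ must hold the other one. The $q$ triples obtained in this way are disjoint.
\end{proof}

\begin{theorem}\label{thm:party}
Binary \gha{} is NP-hard on cocktail party graphs.
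\end{theorem}

\begin{proof}
\textbf{Construction.}
All pairs of agents are adjacent except the pairs $a_e,b_e$. The houses are the basic houses. For $e=(x,y,z)$, the agent $a_e$ likes $\{x\}\cup P_z$, and $b_e$ likes $\{y\}\cup P_z$. The threshold is $q(r-1)^2$.

\step{Correctness.}
Every agent likes $r$ houses. So an unhappy agent has envy $r-1$ if its partner holds a house it likes, and envy $r$ otherwise. Give weight $r-\frac12$ to the houses of $X\cup Y$, weight $r$ to pool houses, and weight $0$ to dummies. The \emph{charge} of the pair of $e=(x,y,z)$ is the envy of its two agents plus the weight of their two houses.
\begin{itemize}
\item If both agents are happy, the charge is at least $2r-1$, with equality exactly when the pair is selected.
\item If exactly one is happy and it holds a house of $P_z$, the charge is at least $2r-1$, with equality exactly when the other holds a dummy.
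\item If exactly one is happy and it holds $x$ or $y$, the charge is at least $2r-\frac12$.
\item If neither is happy, the charge is at least $2r$, because a house that lowers the partner's envy by $1$ has weight greater than $1$.
\end{itemize}
Summing over all pairs and subtracting the total weight gives
\[
\envy(\pi)\ge qr(2r-1)-q(2r-1)-qr(r-1)=q(r-1)^2 .
\]
A standard assignment attains this bound. Conversely, if the bound is attained, then every pair is selected or holds a house from its own pool. Since $|P_z|=r-1$, some pair whose triple contains $z$ is selected, for every $z$. This gives $q$ disjoint triples.
\end{proof}

\subsection{\gha{} on Graphs with a Vertex Cover or Clique Modulator of Size $k$}

Let $(\Gamma,k)$ be an instance of \textsc{Independent Set}, with $\Gamma=(W,F)$ and $2\le k\le|W|$. After adding a universal vertex, we may assume that $\Gamma$ has no isolated vertices and that $k<|W|$. Both reductions below have a \emph{vertex house} $x_v$ for each $v\in W$, an \emph{edge house} $y_e$ for each $e\in F$, and enough dummies to equalize the numbers of houses and agents. The agents form two sets $A$ and $B$, where $|A|=k$. The edges inside $A$ play no role, so $A$ may be taken to be a clique or an independent set.

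\begin{theorem}\label{thm:bip}
For binary instances, it is NP-hard to decide whether an envy-free allocation exists, both on complete bipartite graphs and on graphs obtained from them by turning one side into a clique.
\end{theorem}

\begin{proof}
\textbf{Construction.}
The set $B$ is independent and is completely joined to $A$. The agents of $A$ like exactly the vertex houses. For each edge $e$ and each end $v$ of $e$, the set $B$ has an agent $b_{v,e}$ who likes $x_v$ and $y_e$. It also has $|W|+|F|$ agents who like nothing.

\step{Forward direction.}
Let $J$ be an independent set of size $k$. Give its vertex houses to $A$, give $y_e$ to $b_{v,e}$ whenever $v\in J$, and allocate the rest arbitrarily. Every agent is then happy or likes no house held by a neighbor.

\step{Backward direction.}
Since $k<|W|$, some vertex house is held in $B$. So in an envy-free allocation all agents of $A$ are happy, and they hold the houses of a $k$-set $J\subseteq W$. For $v\in J$, every agent $b_{v,e}$ must be happy, and hence holds $y_e$. Thus no edge has both ends in $J$.
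\end{proof}

\begin{theorem}\label{thm:clique}
Binary \gha{} is NP-hard on graphs consisting of a clique and isolated vertices, and on disjoint unions of two cliques. This holds even if each agent likes at most two houses.
\end{theorem}

\begin{proof}
\textbf{Construction.}
The set $B$ is a clique with no edges to $A$, and the agents of $A$ like nothing. For each edge $e$ and each end $v$ of $e$, the set $B$ has two agents $b_{v,e}$ and $b'_{v,e}$ who like $x_v$ and $y_e$. For each $v$, add to $B$ agents who like only $x_v$, until exactly $g=2|W|+1\ge5$ agents like $x_v$. Every edge house is liked by exactly four agents. The threshold is $\theta=(g-2)(|W|-k)+2|F|$.

\step{Correctness.}
Fix an allocation $\pi$, and let $S$ be the set of non-dummy houses held in $B$. For $h\in S$, let $\lambda(h)$ be the number of agents who like $h$. If the holder of $h$ is happy, let $\gamma(h)$ be the number of houses of $S$ that it likes. Otherwise put $\gamma(h)=0$. Count the pairs consisting of an agent of $B$ and a house of $S$ that it likes, and subtract those in which the agent is happy. This gives
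\[
\envy(\pi)=\sum_{h\in S}\bigl(\lambda(h)-\gamma(h)\bigr)\ \ge\ \sum_{h\in S}\bigl(\lambda(h)-2\bigr)\ \ge\ \theta .
\]
The last inequality holds because only $k$ houses are held outside $B$ and $g-2>2$. So the envy equals $\theta$ exactly when $A$ holds the vertex houses of a $k$-set $J\subseteq W$ and $\gamma(h)=2$ for every $h\in S$.

In that case, $\gamma(y_e)=2$ shows that every edge $e$ has an end outside $J$, so $J$ is independent. Conversely, let $J$ be an independent $k$-set, and give its vertex houses to $A$. For each $v\notin J$, give $x_v$ to some $b_{v,e}$. For each edge $e$, give $y_e$ to $b'_{v,e}$ for an end $v\notin J$. Give dummies to everyone else. This allocation has envy $\theta$.
\end{proof}

When $A$ is independent, its houses are in effect left unallocated. So Theorem~\ref{thm:clique} also applies to minimizing total envy with spare houses, as studied in~\cite{MMS}.

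\textsc{Independent Set} is W[1]-hard in $k$, and under ETH it has no $f(k)n^{o(k)}$-time algorithm~\cite{Cygan}. The set $A$ is a vertex cover in the first reduction and a clique modulator in the second. This gives the following.

\begin{corollary}\label{cor:w1}
Binary \gha{} is W[1]-hard parameterized by the size $k$ of a vertex cover, and also by the size $k$ of a clique modulator. Under ETH, neither case has an algorithm running in time $f(k)n^{o(k)}$ for a computable $f$.
\end{corollary}

Since $\ell\le n$, the exponents in the $\mathcal O^\star(\ell^k)$-time algorithms of~\cite{IJP} for these two parameters are optimal up to a constant factor under ETH.

\section{\gha{} on Hereditary Graph Classes}

It remains to show that the algorithms and the hard families leave no gap.

\begin{lemma}\label{lem:structure}
For every $t\ge2$ there is a $c$ with the following property. If a graph $G$ has none of the nine obstructions of order $t$ as an induced subgraph, then $G$ has a clique modulator of size at most $c$ or is $c$-fragmented.
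\end{lemma}

\begin{proof}
Let $b\ge t$ be given by the bipartite form of Ramsey's theorem for $t$. All bounds below depend only on $t$.

\step{Case 1: $G$ has a clique of size $2b$.}
An independent set of size $b$ would be disjoint from $b$ vertices of this clique. We would then find an induced $K_t+tK_1$ or complete split graph of order $t$. So $G$ has no independent set of size $b$.

Take a maximal matching $x_1y_1,x_2y_2,\dots$ in the complement of $G$. Its vertices form a clique modulator, so it suffices to bound its size. Color each pair of indices $i<j$ according to which of $x_ix_j$, $y_iy_j$, $x_iy_j$, $y_ix_j$ are edges of $G$. If the matching is large enough, there are $2b$ homogeneous indices. Their vertices $x_i$ cannot form an independent set, so they form a clique. The same holds for the $y_i$.

If $x_iy_j$ and $y_ix_j$ are both edges for $i<j$, we have an induced cocktail party graph of order $t$. Otherwise, by symmetry, $x_iy_j$ is a non-edge for $i<j$. Then the first $t$ of the $x_i$ and the last $t$ of the $y_j$ induce $2K_t$. Both outcomes are excluded.

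\step{Case 2: $G$ has no clique of size $2b$.}
There is a $w\ge t$ such that any $w$ vertices of $G$ contain an independent set of size $t$. Since $G$ has no induced $K_{t,t}$, it does not contain $K_{w,w}$ even as a subgraph.

We claim that there is an $M$ such that, among any $M$ disjoint sets of $t+1$ vertices, some $t$ sets have no edges between them. Order the sets and the vertices within each set, and color each pair of sets by the pattern of edges between them. For large $M$, there are $2w$ homogeneous sets. Suppose that their common pattern joins the $i$th vertex of the earlier set to the $j$th vertex of the later set. Then the $i$th vertices of the first $w$ sets and the $j$th vertices of the last $w$ sets span a $K_{w,w}$. So the pattern has no edges, which proves the claim.

Put $\Delta=M(t+1)+w$, and let $X$ be the set of vertices of degree at least $\Delta$. Suppose that $|X|\ge M$, and choose $M$ centers in $X$. For each center in turn, choose $t$ pairwise non-adjacent neighbors that are neither centers nor previously chosen. This is possible because at least $w$ neighbors are available. We get $M$ disjoint induced stars, and the claim gives an induced $tK_{1,t}$. Hence $|X|<M$.

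The graph $G-X$ has maximum degree less than $\Delta$ and no induced $P_t$. So each of its components has at most $\Delta^t$ vertices. Call a component of $G-X$ \emph{nontrivial} if it has an edge. Suppose that some $x\in X$ has neighbors in $2t$ nontrivial components. In each of them, choose an edge with an end adjacent to $x$. Either $t$ of these edges have exactly one end adjacent to $x$, or $t$ of them have both. This gives an induced spider or friendship graph of order $t$, which is excluded.

Let $X'$ consist of $X$ and all nontrivial components with a neighbor in $X$. Then $|X'|\le M+2tM\Delta^t$. Let $G_1$ be induced by $X'$ and the isolated vertices of $G-X$. The set $X'$ is a vertex cover of $G_1$. The rest of $G$ has no edges to $G_1$, and its components have at most $\Delta^t$ vertices. So $G$ is $(M+2tM\Delta^t)$-fragmented.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a hereditary class of graphs.
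\begin{enumerate}
\item Fix $d\ge2$. If there is a $c$ such that every graph in $\mathcal G$ is $c$-fragmented or has a clique modulator of size at most $c$, then $d$-valued \gha{} on $\mathcal G$ is solvable in polynomial time. Otherwise it is NP-hard, even for binary instances.
\item If there is a $c$ such that every graph in $\mathcal G$ has a vertex cover or a clique modulator of size at most $c$, then \gha{} with unrestricted valuations on $\mathcal G$ is solvable in polynomial time. Otherwise it is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithms are those of Theorem~\ref{thm:frag} and Proposition~\ref{prop:mod}. We decide which one applies by trying all vertex sets of size at most $c$.

Suppose that the condition in part~1 fails. By Lemma~\ref{lem:structure}, $\mathcal G$ contains an obstruction of every order $t\ge2$. One of the nine families occurs for infinitely many $t$. As $\mathcal G$ is hereditary, it contains this whole family and all induced subgraphs of its members. It therefore contains all social graphs produced by the corresponding reduction: Theorem~\ref{thm:path} for families 1 and 2, Theorem~\ref{thm:spider} for 3 and 4, Theorem~\ref{thm:bip} for 5 and 6, Theorem~\ref{thm:clique} for 7 and 8, and Theorem~\ref{thm:party} for 9. This proves part~1.

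Now suppose that the condition in part~2 fails. By part~1, we may assume that the condition in part~1 holds for some $c$. A $c$-fragmented graph $G_1+G_2$ with no induced $tK_2$ has fewer than $t$ components with an edge in $G_2$, so it has a vertex cover of size at most $c+tc$. Hence $\mathcal G$ must contain $tK_2$ for every $t$. It then contains all graphs of maximum degree one, and Proposition~\ref{prop:matching} applies.
\end{proof}

A class of bounded clique number contains none of the families 6 to 9. The hardness results for the other five families, and Proposition~\ref{prop:matching}, all have threshold zero. This gives a stronger conclusion for such classes.

\begin{corollary}
Let $\mathcal G$ be a hereditary class of bounded clique number. In the hard case of either part of Theorem~\ref{thm:main}, it is NP-hard even to decide whether an envy-free allocation exists. So in these cases no polynomial-time algorithm achieves any multiplicative approximation ratio, unless $\mathsf P=\mathsf{NP}$.
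\end{corollary}

\section{Outlook}

We have located the boundary between polynomial time and NP-hardness for \gha{} on hereditary classes. The boundary is the same for every fixed number $d\ge2$ of values, and it moves only when that number is unbounded.

Several questions remain. The function $f$ in Theorem~\ref{thm:fpt} comes from Ramsey's theorem and is far too large for practical use, and we do not know the right dependence on $c$ and $d$. For hereditary classes that contain all complete graphs, our results do not fully classify the problem of deciding whether an envy-free allocation exists. Finally, multiplicative approximation is NP-hard on paths, so it is natural to ask for the best additive guarantee there under binary valuations.

\begin{thebibliography}{99}\small

\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{Journal of the ACM} 42, 1995.

\bibitem{Beynier} A. Beynier, Y. Chevaleyre, L. Gourv\`es, A. Harutyunyan, J. Lesca, N. Maudet and A. Wilczynski. Local envy-freeness in house allocation problems. \emph{Autonomous Agents and Multi-Agent Systems} 33:591--627, 2019.

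\bibitem{Cygan} M. Cygan, F. V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{Dhar} A. Dhar, A. Hota, P. Dey and S. Kolay. Minimizing envy and maximizing happiness in graphical house allocation. arXiv:2505.00296, 2025.

\bibitem{ES} N. El Maalouly and R. Steiner. Exact matching in graphs of bounded independence number. \emph{MFCS}, 2022. arXiv:2202.11988.

\bibitem{GRS} R. L. Graham, B. L. Rothschild and J. H. Spencer. \emph{Ramsey Theory}. Second edition, Wiley, 1990.

\bibitem{HT} J. Han and A. Treglown. The complexity of perfect matchings and packings in dense hypergraphs. arXiv:1609.06147, 2016.

\bibitem{HMSVV} H. Hosseini, A. McGregor, R. Sengupta, R. Vaish and V. Viswanathan. Tight approximations for graphical house allocation. \emph{AAMAS}, 2024. arXiv:2307.12482.

\bibitem{HPSVV} H. Hosseini, J. Payan, R. Sengupta, R. Vaish and V. Viswanathan. Graphical house allocation. \emph{AAMAS}, 2023. arXiv:2301.01323.

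\bibitem{IJP} T. Inamdar, P. Jain and P. Pandey. Minimum envy graphical house allocation beyond identical valuations. arXiv:2601.15864, 2026.

\bibitem{Karp} R. M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, Plenum, 1972.

\bibitem{KKM} P. Keevash, F. Knox and R. Mycroft. Polynomial-time perfect matchings in dense hypergraphs. \emph{Advances in Mathematics} 269, 2015.

\bibitem{Lozin} V. Lozin. Graph parameters, Ramsey theory and the speed of hereditary properties. arXiv:1608.07727, 2016.

\bibitem{MMS} J. Madathil, N. Misra and A. Sethia. The cost and complexity of minimizing envy in house allocation. arXiv:2406.09744, 2024.

\bibitem{NSS} M. Naor, L. J. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. \emph{FOCS}, 1995.

\bibitem{RRS} V. R\"odl, A. Ruci\'nski and E. Szemer\'edi. A Dirac-type theorem for 3-uniform hypergraphs. \emph{Combinatorics, Probability and Computing} 15, 2006.

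\bibitem{Sun} J. Sun. Some Ramsey-type results. arXiv:2305.01909, 2023.

\end{thebibliography}
\end{document}
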